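# A Two-Thirds Law for A Priori Constrained Weighted Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract** A weighted majority vote can be learned by minimizing the second empirical moment of its margin while fixing the first. P-MinCq (Bellet et al., 2014) does so under *a priori* caps on the weights, with guarantees of order $m^{-1/2}$ on $m$ examples. We determine how far this approach can go for bounded, data-independent voters. Suppose that the regression function is within squared distance $d/m$ of a vote that respects the caps, and that the prior-weighted second moment matrix of the voters has at most $d$ eigenvalues above $d/m$, where $\ln m\le d\le c\sqrt m$. We prove that no compact star-shaped constraint fixed in advance guarantees an excess $C$-bound of order below $d^{1/3}m^{-2/3}$, or an excess risk below the square root of this quantity, even if an oracle tunes the margin. Conversely, P-MinCq attains both rates with a suitable margin. It is therefore optimal among such constraints, but slower than a constraint computed from the inputs, which gives an excess $C$-bound of order $d/m$. The hard example is a Condorcet jury with noisy labels, which arises when the voters are the labels of successive nearest neighbors.

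## 1 Introduction

Weighted majority votes combine several classifiers, called voters, in the hope that their errors cancel. The $C$-bound of Lacasse et al. (2007) measures this effect through the first two moments of the margin, and MinCq (Laviolette et al., 2011) minimizes its empirical version by quadratic programming. Bellet et al. (2014) introduced P-MinCq, in which the weight of each voter is capped by a prior. Their experiments show that the choice of this constraint matters, and they leave open how to choose it in general.

In this paper, we ask how much can be gained from a better analysis, a better margin or a better constraint. The problems we consider have $d$ important directions in the space of voters, and any number of weak ones. We make two contributions.

First, we construct an example that defeats every compact star-shaped constraint fixed in advance. This includes caps, norm balls, nonnegativity and sparsity. In the example, every accurate vote allowed by the constraint is beaten on both empirical moments by another allowed vote. No choice of the margin can then select an accurate vote.

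Second, we prove a new guarantee for P-MinCq that matches this lower bound up to a constant. Under the assumptions stated in the abstract, the results are as follows.

| Method | Excess $C$-bound | Excess risk |
|---|---|---|
| Any star-shaped *a priori* constraint, any margin (worst case) | $\Omega(d^{1/3}m^{-2/3})$ | $\Omega(d^{1/6}m^{-1/3})$ |
| P-MinCq with a suitable margin | $O(d^{1/3}m^{-2/3})$ | $O(d^{1/6}m^{-1/3})$ |
| A constraint computed from the inputs | $O(d/m)$ | $O(\sqrt{d/m})$ |

The last line is a form of principal component regression. It shows that the obstacle comes from fixing the constraint in advance, since the problems themselves can be learned faster.

Section 2 introduces the setting and reviews earlier results. Section 3 presents the lower bound, and Section 4 the matching guarantee. Section 5 treats nearest neighbor voters. The proofs are in the appendix.

## 2 Notations and Background

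### 2.1 Preliminaries

Let $S=((x_i,y_i))_{i\le m}$, with $m\ge3$, be drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{-1,+1\}$, and let $\eta(x)=\mathbb E[y\mid x]$. We write $\|\cdot\|$ for the $L_2$ norm under $D$, $\|\cdot\|_S$ for its empirical version and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

The voters $h_1,\dots,h_n:\mathcal X\to[-1,1]$ do not depend on $S$. A weight vector $w\in\mathbb R^n$ defines the score $f_w=\sum_kw_kh_k$ and the majority vote $\operatorname{sign}f_w$, with $\operatorname{sign}0=+1$. We denote its risk by $R(w)$ and the Bayes risk by $R^*$.

The $C$-bound of the vote is $1-(\mathbb E\,yf_w(x))_+^2/\|f_w\|^2$, taken to be $1$ when $\|f_w\|=0$. Its minimum over all measurable scores is $1-\|\eta\|^2$. The difference between the two is the *excess $C$-bound*
$$\mathcal E(w)=\min_{t\ge0}\|tf_w-\eta\|^2 .$$
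Wherever the vote disagrees with $\operatorname{sign}\eta$, we have $|\eta|\le|tf_w-\eta|$ for all $t\ge0$. Hence
$$R(w)-R^*\le\sqrt{\mathcal E(w)}.\tag{1}$$

**Definition 1** A *constraint* is a nonempty compact set $W\subset\mathbb R^n$ that is star-shaped: $tw\in W$ whenever $w\in W$ and $t\in[0,1]$. It is *sign-symmetric* if it is invariant under changing the sign of any coordinate.

Let $\mathcal M_1(w)=\frac1m\sum_iy_if_w(x_i)$ and $\mathcal M_2(w)=\|f_w\|_S^2$ be the empirical moments of the margin. For a constraint $W$ and a feasible margin $\mu\ge0$, we study the program
$$\text{minimize }\mathcal M_2(w)\quad\text{subject to}\quad\mathcal M_1(w)=\mu,\quad w\in W.\tag{2}$$

### 2.2 P-MinCq and Known Results

Let $\mathbf P=(P_1,\dots,P_n)$ be positive and sum to $1$. P-MinCq is Program (2) with the sign-symmetric constraint
$$W_{\mathbf P}=\{w:\ |w_k|\le P_k\text{ for all }k\}.$$
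In the notation of Bellet et al. (2014), $w_k=2Q_k-P_k$. MinCq is the case of uniform $\mathbf P$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $(\sqrt{P_kP_l}\,\mathbb E\,h_kh_l)_{k,l}$, with $\lambda_j=0$ for $j>n$. Their sum is at most $1$.

**Definition 2** Let $d\ge\ln m$ be an integer and let $0<\tau\le1$. A problem, consisting of the voters, $\mathbf P$ and $D$, is *$(d,\tau)$-regular* if
$$\lambda_{d+1}\le\frac dm,\qquad\sum_{j>d}\lambda_j\le\tau,\qquad\min_{w\in W_{\mathbf P}}\|f_w-\eta\|^2\le\frac dm .$$

The first condition always holds when $d\ge\sqrt m$, and the second when $\tau=1$. The third says that the prior belief is approximately correct.

The PAC-Bayesian bounds of Laviolette et al. (2011), Bellet et al. (2014) and Germain et al. (2015) control both moments to within about $m^{-1/2}$. For squared loss, local Rademacher bounds for kernel classes (Bartlett et al., 2005) apply to the scores above and give the order $d/m+\sqrt{\tau/m}$. When $\tau=1$, this is no better than $m^{-1/2}$, however small $d$ is.

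The closest negative results come from regression. Least squares can be suboptimal over particular convex sets (Chatterjee, 2014). Ridge regression can be much worse than principal component regression (Dhillon et al., 2013). Zhang et al. (2017) construct a fixed design on which every coordinate-separable penalty has a poor local minimum for some sparse target. Our lower bound concerns global minima over arbitrary star-shaped sets, and holds for the classification risk.

For ridge regression, the exponent $2/3$ can be read from the usual bias and variance formulas (see Hsu et al., 2014). P-MinCq has no such closed form, so its upper bound requires a different argument.

## 3 A Lower Bound for A Priori Constraints

### 3.1 A jury with noisy labels

**Definition 3** Let $\gamma,\beta\in(0,1]$ and $s\in\{-1,+1\}^n$. The *jury with orientation $s$* is the following distribution. A hidden sign $z$ is uniform. Given $z$, the signs $x^{(1)},\dots,x^{(n)},y$ are independent, with
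$$\mathbb E[x^{(k)}\mid z]=\gamma s_kz,\qquad\mathbb E[y\mid z]=\beta z.$$
The voters are $h_k(x)=x^{(k)}$.

When $n\gamma^2$ is large, the vote with weights $s$ recovers $z$ with high probability. The learner only needs weights that are well correlated with $s$.

### 3.2 The lower bound

**Theorem 1** *There is an absolute constant $A\ge1$ with the following property. Let $\mathcal W$ be a finite family of constraints and let $N=1/(n\gamma^4)$. Suppose that*
$$n\gamma^2\ge10,\qquad N\ge A\ln(n|\mathcal W|),\qquad An\le m\le\frac{N}{A\beta^2}.$$
*Draw $s$ uniformly, and then draw $S$ from the jury. With probability at least $0.9$, for all $W\in\mathcal W$ and all $\mu\ge0$, every solution $w$ of Program (2) satisfies*
$$\Pr\big(\operatorname{sign}f_w(x)\ne z\big)\ge\frac1{64}\qquad\text{and}\qquad R(w)-R^*\ge\frac{\beta}{128}.$$
*If all the constraints are sign-symmetric, the same holds for every fixed $s$.*

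*Proof* See Appendix A.2.

The conclusion is simultaneous in $W$ and $\mu$, so both may be selected by an oracle that sees the sample and knows $D$. By the last sentence of the theorem, P-MinCq fails even when its prior is designed with full knowledge of $D$.

To see why, split the empirical margins of the voters into a noise vector and a small shift in the direction $s$. Since $W$ was chosen without knowing $s$, the shift raises the largest available margin only at second order. A vote that is well correlated with $s$ must therefore fit the noise less well than the best vote of the same size. For the sample sizes in the theorem, this loss exceeds the gain from the signal.

## 4 Matching Generalization Guarantees

### 4.1 A faster rate for P-MinCq

We parametrize the margin by a number $T>0$. Consider the minimizers over $W_{\mathbf P}$ of
$$\|y-Tf_w\|_S^2=1-2T\mathcal M_1(w)+T^2\mathcal M_2(w).$$
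They all have the same fitted values, hence the same first moment $\mu_T$. Comparison with $w=0$ shows that $\mu_T\ge0$. These minimizers are exactly the solutions of P-MinCq with margin $\mu_T$. Let $\hat w_T$ be any of them.

**Theorem 2** *Let $d\ge\ln m$ be an integer with $\lambda_{d+1}\le d/m$, and let $\tau=\sum_{j>d}\lambda_j$. For all $\rho\ge1$ and $T\ge2\rho$,*
$$\mathbb E\,\mathcal E(\hat w_T)\le C\left(\min_{w\in\rho W_{\mathbf P}}\|f_w-\eta\|^2+\frac{T^2d}{m}+\frac{\rho^2}{T}\sqrt{\frac\tau m}\right).$$

*Proof* See Appendix A.3.

The last term decreases as the class $TW_{\mathbf P}$ grows. Indeed, the target then lies close to the center of the enlarged box, and we show that reproducing it reduces the fit to the noise only at second order.

### 4.2 The two-thirds law

Theorems 1 and 2 give the same rate when the weak directions dominate the local Rademacher bound.

**Theorem 3** *There is an absolute constant $A'$ with the following property. Let $d\ge\ln m$ be an integer and let $0<\tau\le1$, with $\tau m\ge A'd^2$. Set*
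$$r=\left(\frac{\tau d}{m^2}\right)^{1/3}.$$

*(a) On every $(d,\tau)$-regular problem, P-MinCq with margin $\mu_T$, where $T=2(\tau m/d^2)^{1/6}$, satisfies*
$$\mathbb E\,\mathcal E(\hat w_T)\le Cr\qquad\text{and}\qquad\mathbb E\,R(\hat w_T)-R^*\le C\sqrt r.$$

*(b) There is a set of voters such that, for every family of at most $e^d$ constraints, some distribution $D$ has the following two properties. The problem with uniform $\mathbf P$ is $(d,\tau)$-regular. With probability at least $0.9$, every solution $w$ of Program (2), for every constraint in the family and every margin, satisfies*
$$\mathcal E(w)\ge cr\qquad\text{and}\qquad R(w)-R^*\ge c\sqrt r.$$
*When $\tau=1$, these voters are binary classifiers.*

*Proof* See Appendix A.4.

Note that $r=(d/m)^{1/3}\big(\sqrt{\tau/m}\big)^{2/3}$ is a weighted geometric mean of the two terms of the local Rademacher bound.

### 4.3 A constraint computed from the inputs

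Theorem 1 does not apply to a constraint that depends on $x_1,\dots,x_m$. Let $V$ be the span of the $\min(d,n)$ leading eigenvectors of the matrix $\big(\sqrt{P_kP_l}\,\frac1m\sum_ih_k(x_i)h_l(x_i)\big)_{k,l}$, and set
$$\widehat W=\big\{(\sqrt{P_k}\,v_k)_k:\ v\in V,\ |v|\le1\big\}.$$
Let $\tilde w$ minimize $\|y-f_w\|_S$ over $\widehat W$. As in Section 4.1, it solves Program (2) for some margin.

**Proposition 1** *On every $(d,\tau)$-regular problem, $\mathbb E\,\mathcal E(\tilde w)\le Cd/m$ and $\mathbb E\,R(\tilde w)-R^*\le C\sqrt{d/m}$.*

*Proof* See Appendix A.5.

This is the standard argument for principal component regression. The use of a leading eigenvector to weight conditionally independent voters appears in Parisi et al. (2014).

## 5 Instantiation for Nearest Neighbor Voters

Bellet et al. (2014) use $k$-NN classifiers as voters. In their footnote 4, they mention the alternative of taking each successive neighbor as a voter. With this alternative, the jury arises from a simple distribution.

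Let $x$ be uniform on $[-2,-1]\cup[1,2]$, with $\eta(x)=\gamma\operatorname{sign}x$. Draw $M$ labeled prototypes from this distribution, independently of $S$. Let $h_k(x)$ be the label of the $k$-th nearest prototype, for $k\le n$.

**Corollary 1** *Fix $K\ge10$. Let $\gamma$ be small enough in terms of $K$, let $n=\lceil K/\gamma^2\rceil$, and suppose that*
$$An\le m\le\frac1{2AK\gamma^4}.$$
*The following holds for all sufficiently large $M$.*

*(a) For any fixed prior, with probability at least $0.8$ over the prototypes and $S$, every solution of P-MinCq at every margin has excess risk at least $\gamma/128$.*

*(b) The vote $\tilde w$ with uniform $\mathbf P$ and $d=\lceil\ln m+2m/n\rceil$ has expected excess risk at most $C\sqrt{\gamma^2/K+(\ln m)/m}$.*

*Proof* See Appendix A.6.

For a large constant $K$, the second method goes below $\gamma/128$ with $O(\gamma^{-2}\ln(1/\gamma))$ examples. P-MinCq is still above this level with a number of examples of order $\gamma^{-4}$, whether its prior is uniform, harmonic or anything else.

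## 6 Conclusion and Future Research

We have determined the best worst-case rate of Program (2) with star-shaped constraints fixed in advance, on regular problems with $\tau m\ge A'd^2$. P-MinCq attains this rate with a suitable margin, so its guarantee can be improved that far, and no other such constraint improves it further. A constraint computed from the correlations between the voters does better.

Two questions remain. The first is whether Theorem 2 extends to voters built from the learning sample, as in the sample compression setting. The second is whether the condition $d\ge\ln m$, which the upper bounds use only to compare empirical and true second moments, can be removed.

## A Appendices

### A.1 Tools

**Lemma 1 (from Rio, 2009)** *Let $X$ be a sum of independent centered real variables, each bounded by $B$ in absolute value. Then $X$ can be coupled with a centered Gaussian $g$ of the same variance so that $\mathbb E(X-g)^2\le CB^2$.*

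This follows from Rio's bound $C\sum_i\mathbb EX_i^4/\operatorname{Var}X$ on the squared quadratic Wasserstein distance, where the $X_i$ are the summands.

**Lemma 2 (concentration)** *Let $F$ be $L$-Lipschitz on a Euclidean space.*

*(a) If $g$ is standard Gaussian, then $\mathbb E\,e^{t(F(g)-\mathbb EF(g))}\le e^{t^2L^2/2}$ for all real $t$ (Boucheron et al., 2013).*

*(b) If $F$ is convex and $\varepsilon$ is a vector of independent uniform signs, then $\Pr(|F(\varepsilon)-\operatorname{med}F(\varepsilon)|>t)\le4e^{-ct^2/L^2}$ for all $t>0$ (Talagrand, 1988).*

**Lemma 3 (second moment matrices)** *Let $Y_1,\dots,Y_m$ be i.i.d. in $\mathbb R^p$, and let $\delta$ be the operator norm of $\frac1m\sum_iY_iY_i^\top-\mathbb EY_1Y_1^\top$.*

*(a) If $\mathbb EY_1Y_1^\top=I$, the sub-Gaussian norm of $Y_1$ is bounded by an absolute constant, and $p\le m$, then $\delta\le C\sqrt{p/m}$ with probability at least $0.99$ (Vershynin, 2012).*

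*(b) If $|Y_1|\le B$ and $\mathbb EY_1Y_1^\top\preceq I$, then $\Pr(\delta>1/2)\le4m^2e^{-cm/B^2}$ (Oliveira, 2010).*

### A.2 Proof of Theorem 1

Set
$$\epsilon=\frac1{200},\qquad\alpha=\frac{\epsilon}{\gamma\sqrt n},\qquad\theta=\alpha^2\sqrt n=\epsilon^2\sqrt N,\qquad\sigma^2=1-\gamma^2.$$
Note that $\alpha=\theta\gamma/\epsilon$. The hypotheses give $n\ge10$, $N\ge A$, $\alpha\le\epsilon$ and $\gamma^2\le1/(10N)$. For large $A$ we thus have $\theta\ge1$ and $\sigma^2\ge3/4$.

Multiplying both $x_i$ and $y_i$ by the hidden sign $z_i$ changes neither empirical moment. We may therefore take $z_i=1$ in the sample. Then $x_i=\gamma s+\nu_i$, where, given $s$, the entries of the $\nu_i$ are independent, centered, of variance $\sigma^2$, and independent of the labels. Define
$$a(w)=\gamma\langle w,s\rangle,\qquad\bar y=\frac1m\sum_iy_i,\qquad b=\frac1{\sqrt m}\sum_iy_i\nu_i.$$
Then $f_w(x_i)=a(w)+\langle w,\nu_i\rangle$, and
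$$\sqrt m\,\mathcal M_1(w)=\sqrt m\,\bar y\,a(w)+\langle w,b\rangle.\tag{3}$$

Let $\mathbb B$ be the Euclidean unit ball. For a compact $F\subset\mathbb B$, let $H_F(g)=\max_{v\in F}\langle v,g\rangle$. This function is convex and $1$-Lipschitz.

**Three events.** We show that, for large $A$, the following hold together with probability at least $0.9$:
$$\sqrt m\,|\bar y|\le\frac\theta{2\epsilon};\tag{4}$$
$$\big|\mathcal M_2(w)-a(w)^2-|w|^2\big|\le\epsilon\big(a(w)^2+|w|^2\big)\quad\text{for all }w;\tag{5}$$
$$H_F(b\pm\alpha s)\le H_F(b)+6\theta\quad\text{for all }F=tW\cap\mathbb B,\ W\in\mathcal W,\ t>0.\tag{6}$$

We have $\mathbb E\,m\bar y^2\le m\beta^2+1\le2N/A$. By Markov's inequality, (4) fails with probability at most $8/(A\epsilon^2)$.

For (5), apply Lemma 3(a) to the vectors $(1,\nu_i/\sigma)$, conditionally on $s$. Since $n/m\le1/A$ and $\gamma^2\le1/A$, the failure probability is at most $0.01$ for large $A$.

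For (6), condition on $s$ and the labels. The coordinates of $b$ are then independent, and Lemma 1 applies to each with $B=2/\sqrt m$. We obtain a vector $g\sim\mathcal N(0,\sigma^2I)$ with $\mathbb E|b-g|^2\le Cn/m\le C$. Its conditional law is fixed, so $g$ is independent of $s$. Moreover, $|b-g|\le\theta$ except with probability $C/\theta^2$.

Fix a compact set $F$ with $0\in F\subset\mathbb B$. Let $g_0$ be an independent standard Gaussian vector, and let $\phi(F)=\mathbb EH_F(g_0)\in[0,\sqrt n]$. Conditioning $g_0$ on its signs and applying Jensen's inequality gives, for every convex $\Psi$,
$$\mathbb E\,\Psi(g\pm\alpha s)\le\mathbb E\,\Psi\big(g+\alpha\sqrt{\pi/2}\,g_0\big)=\mathbb E\,\Psi(\sigma'g_0),\qquad\sigma'^2=\sigma^2+\frac\pi2\alpha^2 .$$
Here $\sigma'^2\le2$ and $\sigma'\le\sigma+\alpha^2$, so $\sigma'\phi(F)\le\sigma\phi(F)+\theta$. Taking for $\Psi$ the exponential of a positive multiple of $H_F$, Lemma 2(a) and Chernoff's bound give the first inequality below. The second follows directly from Lemma 2(a):
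$$\Pr\big(H_F(g\pm\alpha s)>\sigma\phi(F)+2\theta\big)\le e^{-\theta^2/4},\qquad\Pr\big(H_F(g)<\sigma\phi(F)-\theta\big)\le e^{-\theta^2/4}.\tag{7}$$

Now fix $W$ and set $F_t=tW\cap\mathbb B$. Since $W$ is star-shaped, these sets increase with $t$. Let $F_\infty$ be the closure of their union. The map $t\mapsto\phi(F_t)$ is continuous on $[0,\infty]$. Indeed, $F_t\subset F_{t'}\subset(t'/t)F_t$ for $0<t<t'$, continuity at $0$ holds because $W$ is bounded, and continuity at $\infty$ holds by monotone convergence.

We can thus choose a grid of at most $\sqrt n+2\le n$ values of $t$, including $0$ and $\infty$, such that $\phi(F_t)$ increases by at most $1$ between consecutive values. Except with probability $3n|\mathcal W|e^{-\theta^2/4}$, none of the events in (7) occurs at any grid point of any $W$. If $t$ lies between consecutive grid points $t_-\le t_+$, we then have
$$H_{F_t}(g\pm\alpha s)\le\sigma\phi(F_{t_+})+2\theta\le\sigma\phi(F_{t_-})+3\theta\le H_{F_t}(g)+4\theta .$$
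Replacing $g$ by $b$ costs at most $2\theta$, which gives (6). Since $\theta^2\ge\epsilon^4A\ln(n|\mathcal W|)$, the failure probabilities sum to less than $0.1$ for large $A$.

**Solutions are poorly correlated with $s$.** Assume (4)–(6). Let $w\ne0$ solve Program (2), and set $v=w/|w|$ and $F=|w|^{-1}W\cap\mathbb B$. We claim that $|a(v)|\le1/8$.

Since $\alpha|\langle u,s\rangle|=(\theta/\epsilon)|a(u)|$, Inequality (6) implies
$$\langle u,b\rangle+\frac\theta\epsilon|a(u)|\le H_F(b)+6\theta\qquad\text{for all }u\in F.\tag{8}$$
Let $v^*\in F$ attain $H_F(b)$. By (8), $|a(v^*)|\le6\epsilon$. Equations (3)–(5) then give
$$\sqrt m\,\mathcal M_1(v^*)\ge H_F(b)-3\theta,\qquad\mathcal M_2(v^*)\le(1+\epsilon)(1+36\epsilon^2)<1.01.$$
Suppose that $|a(v)|>1/8$. Since $v\in F$ and $|v|=1$, Equations (3)–(5) and (8) give
$$\sqrt m\,\mathcal M_1(v)\le H_F(b)+6\theta-\frac\theta{16\epsilon}<H_F(b)-3\theta,\qquad\mathcal M_2(v)\ge(1-\epsilon)\frac{65}{64}>1.01.$$
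Thus $w'=|w|v^*\in W$ satisfies $\mathcal M_1(w')>\mu\ge0$ and $\mathcal M_2(w')<\mathcal M_2(w)$. The vector $(\mu/\mathcal M_1(w'))\,w'$ is feasible and strictly better than $w$. This contradiction proves the claim.

**From correlation to risk.** On a new example, $zf_v(x)=a(v)+Z$, where $Z=\langle v,\nu\rangle$ and $\nu=zx-\gamma s$. The variable $Z$ is centered with variance $\sigma^2$. Each coordinate of $\nu$ has fourth moment $\sigma^2(1+3\gamma^2)\le3\sigma^4$, so $\mathbb EZ^4\le3\sigma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt3\ge1/2$. By the Cauchy–Schwarz inequality,
$$\frac14\le\mathbb E\,(-Z)_+\le\frac18+\sqrt{\Pr(Z<-1/8)} .$$
The vote therefore differs from $z$ with probability at least $1/64$. This also holds for $w=0$, whose vote is constant.

A classifier that differs from $z$ with probability $p$ has risk $(1-\beta)/2+\beta p$. For the vote with weights $s$, Hoeffding's inequality gives $p\le e^{-n\gamma^2/2}\le e^{-5}<1/128$. Hence $R(w)-R^*\ge\beta/128$.

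Finally, if the constraints are sign-symmetric, the map $w\mapsto(s_kw_k)_k$ identifies the solutions for orientation $s$ with those for $(1,\dots,1)$. The probability of the conclusion is then the same for every $s$. ∎

### A.3 Proof of Theorem 2

**Coordinates.** Equip $\mathbb R^n$ with the inner product $\langle u,v\rangle_P=\sum_kP_ku_kv_k$ and its norm $\|\cdot\|_P$. Let $\|u\|_1=\sum_kP_k|u_k|$, so that $\|u\|_1\le\|u\|_P\le\|u\|_\infty$. Write $h(x)=(h_k(x))_k$ and $f^u(x)=\langle u,h(x)\rangle_P$.

Then $Tf_{\hat w_T}=f^{\hat u}$, where $\hat u$ minimizes $\|y-f^u\|_S$ over $\|u\|_\infty\le T$. Let $f^*=f^{u^*}$, with $\|u^*\|_\infty\le\rho$, attain the minimum in the theorem. It suffices to bound $\mathbb E\|f^{\hat u}-f^*\|^2$.

The self-adjoint operator $\Sigma$ defined by $\langle u,\Sigma u\rangle_P=\|f^u\|^2$ has eigenvalues $\lambda_j$. Let $\psi_j$ be corresponding orthonormal eigenvectors, $U$ the span of the first $\min(d,n)$ of them, and $\Pi$ the orthogonal projection onto $U$.

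Let $\kappa=C_0d/m$ with $C_0$ a large constant. Apply Lemma 3(b) to the vectors $(\Sigma+\kappa I)^{-1/2}h(x_i)$, whose squared norms are at most $1/\kappa$. Since $d\ge\ln m$, with probability at least $1-1/m$,
$$\big|\,\|f^u\|_S^2-\|f^u\|^2\big|\le\tfrac12\big(\|f^u\|^2+\kappa\|u\|_P^2\big)\qquad\text{for all }u.\tag{9}$$
Let $\Lambda=\sup\{\|f^u\|_S^2:u\perp U,\ \|u\|_P\le1\}$. We always have $\Lambda\le1$, and $\Lambda\le Cd/m$ under (9). Thus $\mathbb E\Lambda\le Cd/m$.

Set $\xi_i=y_i-\eta(x_i)$, which is conditionally centered, has conditional variance at most $1$ and is bounded by $2$. Define
$$G=\frac1m\sum_i\xi_ih(x_i),\qquad\Gamma=(I-\Pi)G,\qquad\zeta^2=\sum_{j\le d,\ \lambda_j>0}\frac{\langle G,\psi_j\rangle_P^2}{\lambda_j},\qquad\omega=\sqrt{\frac\tau m}.$$
Since $\mathbb E\langle G,\psi_j\rangle_P^2\le\lambda_j/m$, we have
$$\mathbb E\zeta^2\le\frac dm,\qquad\mathbb E\|\Gamma\|_P^2\le\omega^2,\qquad\langle\Pi G,u\rangle_P\le\zeta\|f^u\|\ \text{ for all }u,\text{ almost surely}.\tag{10}$$

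**A comparison vector.** Let $v$ maximize $\langle\Gamma,v\rangle_P$ subject to $\|v\|_\infty\le T$ and $\Pi v=\Pi u^*$. Without the second condition, the maximum would be $T\|\Gamma\|_1$. Let $\Delta=T\|\Gamma\|_1-\langle\Gamma,v\rangle_P$ be the cost of this condition. The main step is to prove that
$$\mathbb E\Delta\le C\left(\frac{\rho^2\omega}T+\frac{T^2d}m\right).\tag{11}$$
If $\omega=0$, then $\Delta=0$ almost surely, so we assume $\omega>0$. By linear programming duality,
$$\Delta=\sup_{\ell\in U}Y_\ell,\qquad Y_\ell=T\|\Gamma\|_1-T\|\Gamma+\ell\|_1+\langle\ell,u^*\rangle_P .$$

**The mean of $Y_\ell$.** Let $\pi_k^2$ be the sum of the squared $k$-th coordinates of the eigenvectors spanning $U$. Then $\sum_kP_k\pi_k^2\le d$. Since $\|h(x)\|_P\le1$, we also have $|(\Pi h(x))_k|\le\pi_k$. So $\Gamma_k$ is a sum of independent centered variables bounded by $2(1+\pi_k)/m$.

Let $\sigma_k^2=\operatorname{Var}\Gamma_k$. By (10), $\sum_kP_k\sigma_k\le\omega$. By Lemma 1, replacing each $\Gamma_k$ by $g_k\sim\mathcal N(0,\sigma_k^2)$ changes $\mathbb EY_\ell$ by at most
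$$\frac{CT}m\sum_kP_k(1+\pi_k)\le\frac{CT\sqrt d}m .$$
For the Gaussian variables,
$$\mathbb E|g_k+\ell_k|-\mathbb E|g_k|=\int_0^{|\ell_k|}\Pr(|g_k|\le t)\,dt\ge\int_0^{|\ell_k|}\tfrac23\min(1,t/\sigma_k)\,dt,$$
where the minimum is $1$ if $\sigma_k=0$. Since $T\ge2\rho$, it follows that
$$T\,\mathbb E|g_k|-T\,\mathbb E|g_k+\ell_k|+\rho|\ell_k|\le\int_0^\infty\Big(\rho-\tfrac23T\min(1,t/\sigma_k)\Big)_+dt=\frac{3\rho^2\sigma_k}{4T}.$$
Summing with weights $P_k$, we obtain for every $\ell$
$$\mathbb EY_\ell\le\frac{\rho^2\omega}T+\frac{CT\sqrt d}m.\tag{12}$$

**Reduction to a finite set.** The triangle inequality gives $Y_\ell\le2T\|\Gamma\|_1-\frac T2\|\ell\|_1$. Hence $\Delta\le2T\|\Gamma\|_1$. Since $Y_0=0$, only the vectors with $\|\ell\|_1\le4\|\Gamma\|_1$ matter in the supremum.

By (10), the event $\|\Gamma\|_1>T^2\omega$ contributes at most $2\omega/T$ to $\mathbb E\Delta$. Let $\mathcal L$ be an $(\omega/T^2)$-net, for $\|\cdot\|_1$, of the set $\{\ell\in U:\|\ell\|_1\le4T^2\omega\}$. We can take $0\in\mathcal L$ and $|\mathcal L|\le(1+8T^4)^d$. The map $\ell\mapsto Y_\ell$ is $2T$-Lipschitz, so
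$$\mathbb E\Delta\le\frac{4\omega}T+\max_{\ell\in\mathcal L}\mathbb EY_\ell+2T\,\mathbb E\max_{\ell\in\mathcal L}\Big|\|\Gamma+\ell\|_1-\mathbb E\|\Gamma+\ell\|_1\Big|.\tag{13}$$

**Fluctuations.** Write $\Gamma=\sum_iX_i$ with $X_i=\xi_i(I-\Pi)h(x_i)/m$, and let primes denote an independent copy of the sample. By Jensen's inequality, the last expectation in (13) is at most
$$\mathbb E\max_{\ell\in\mathcal L}\big|\|\Gamma+\ell\|_1-\|\Gamma'+\ell\|_1\big|.$$
Exchange $X_i$ and $X_i'$ according to independent uniform signs $\varepsilon_i$. This quantity then becomes $\mathbb E\max_\ell|\Phi_\ell(\varepsilon)-\Phi_\ell(-\varepsilon)|$, where
$$\Phi_\ell(\varepsilon)=\Big\|\ell+\frac{\Gamma+\Gamma'}2+\sum_i\varepsilon_i\frac{X_i-X_i'}2\Big\|_1 .$$
Given the two samples, $\Phi_\ell$ is convex and $L$-Lipschitz, with
$$L^2=\sup_{\|u\|_P\le1}\frac14\sum_i\langle u,X_i-X_i'\rangle_P^2\le\frac{2(\Lambda+\Lambda')}m .$$
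In particular, $\mathbb EL\le C\sqrt d/m$. The variables $\Phi_\ell(\varepsilon)$ and $\Phi_\ell(-\varepsilon)$ have the same conditional median. Lemma 2(b) and a union bound therefore give
$$\mathbb E\max_{\ell\in\mathcal L}|\Phi_\ell(\varepsilon)-\Phi_\ell(-\varepsilon)|\le C\sqrt{\ln(2|\mathcal L|)}\;\mathbb EL\le\frac{Cd\sqrt{\ln T}}m .$$
Together with (12) and (13), this proves (11).

**Conclusion.** Since $\hat u$ fits the sample at least as well as $v$,
$$\|f^{\hat u}-\eta\|_S^2\le\|f^v-\eta\|_S^2+2\langle G,\hat u-v\rangle_P .$$
Let $E=\|f^{\hat u}-f^*\|$. Using $\Pi v=\Pi u^*$ and (10), we get
$$\langle G,\hat u-v\rangle_P=\langle\Gamma,\hat u-v\rangle_P+\langle\Pi G,\hat u-u^*\rangle_P\le\Delta+\zeta E .$$
Also $\|f^v-f^*\|_S^2\le4T^2\Lambda$, because $v-u^*\perp U$. Under (9), we have $E^2\le2\|f^{\hat u}-f^*\|_S^2+4\kappa T^2$. Combining these inequalities gives
$$E^2\le12\|f^*-\eta\|_S^2+32T^2\Lambda+8\Delta+8\zeta E+4\kappa T^2 .$$
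We absorb the cross term by $8\zeta E\le E^2/2+32\zeta^2$. When (9) fails, which has probability at most $1/m$, we use $E\le2T$. Taking expectations and applying (10) and (11) completes the proof. ∎

### A.4 Proof of Theorem 3

**Part (a).** Apply Theorem 2 with $\rho=1$. The chosen $T$ satisfies $T\ge2$, $T^2d/m=4r$ and $\sqrt{\tau/m}/T=r/2$. The approximation error is at most $d/m\le r$. The bound on the risk follows from (1) and Jensen's inequality.

**Part (b).** Take the jury with
$$n=\lceil\tau m/d\rceil,\qquad\gamma=(A\tau nm)^{-1/6},\qquad\beta=\sqrt\tau\,\gamma,$$
and multiply its voters by $\sqrt\tau$. This rescales the margin, but does not change the set of solutions of Program (2) over all margins.

We first check regularity, for every $s$. With uniform $\mathbf P$, the matrix of Section 2.2 is $\frac\tau n(\gamma^2ss^\top+(1-\gamma^2)I)$. Its trace is $\tau$, and $\lambda_2\le\tau/n\le d/m$. Since $\eta=\mathbb E[\beta z\mid x]$, the vector $w=s/n\in W_{\mathbf P}$ satisfies
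$$\|f_w-\eta\|^2\le\mathbb E\,(f_w-\beta z)^2\le\tau/n\le d/m .$$

We next check the hypotheses of Theorem 1. By construction, $N=Am\beta^2$. Since $n\le2\tau m/d$, we have $\beta^6=\tau^2/(Anm)\ge r^3/(2A)$. For $A'$ large enough:

- $n\gamma^2=(n^2/(A\tau m))^{1/3}\ge(A'/A)^{1/3}\ge10$.
- $An\le2Am/d\le m$, because $d\ge\ln m\ge\ln A'$.
- $N/A=m\beta^2\ge d\,(A'/(2A))^{1/3}\ge2d\ge\ln(n|\mathcal W|)$.

The conclusion of Theorem 1 has probability at least $0.9$ on average over $s$, hence also for some fixed $s$. It gives $R(w)-R^*\ge\beta/128\ge c\sqrt r$. The bound on $\mathcal E(w)$ follows from (1). ∎

### A.5 Proof of Proposition 1

We use the coordinates of Appendix A.3, with $\rho=1$. Then $f_{\tilde w}=f^{\tilde u}$, where $\tilde u$ is the least squares solution over the unit ball of the leading empirical eigenspace. Let $\hat\lambda_{d+1}$ be the next empirical eigenvalue. Under (9), the min-max principle gives $\hat\lambda_{d+1}\le Cd/m$.

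Condition on the inputs. The projection of $u^*$ onto this eigenspace is feasible, and its score is within $\hat\lambda_{d+1}^{1/2}$ of $f^*$ in $\|\cdot\|_S$. The feasible fitted values form a convex subset of a subspace of $\mathbb R^m$ of dimension at most $d$. Let $\xi_0$ be the projection of $(\xi_i)_i$ onto this subspace, so that $\mathbb E\|\xi_0\|_S^2\le d/m$.

Projection onto a convex set is nonexpansive, so the fits to $y$ and to $\eta$ are within $\|\xi_0\|_S$ of each other. Therefore
$$\|f^{\tilde u}-f^*\|_S\le\|\xi_0\|_S+\hat\lambda_{d+1}^{1/2}+2\|f^*-\eta\|_S .$$
Under (9), we have $\|f^{\tilde u}-f^*\|^2\le2\|f^{\tilde u}-f^*\|_S^2+4\kappa$. Otherwise, we use $\|f^{\tilde u}-f^*\|\le2$. Taking expectations gives $\mathbb E\|f^{\tilde u}-\eta\|^2\le Cd/m$, and (1) gives the bound on the risk. ∎

### A.6 Proof of Corollary 1

Let $z=\operatorname{sign}x$, and let $p_M$ be the law of $(z,h_1(x),\dots,h_n(x),y)$ given the prototypes. Let $p$ be the corresponding law for the jury with $\beta=\gamma$ and $s=(1,\dots,1)$.

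Consider two independent queries. With probability tending to $1$ as $M\to\infty$, their sets of $n$ nearest prototypes are disjoint, and each lies in the same interval as its query. This event depends only on the positions, and the labels are independent given the positions. For every sign pattern $q$, it follows that $\mathbb E\,p_M(q)\to p(q)$ and $\mathbb E\,p_M(q)^2\to p(q)^2$. There are finitely many patterns, so the total variation distance between $p_M$ and $p$ tends to $0$ in probability.

**Part (a).** We have $n\gamma^2\ge10$ and $N\ge1/(2K\gamma^2)$. For small $\gamma$, Theorem 1 thus applies to $p$ with the single sign-symmetric constraint $W_{\mathbf P}$. Since $m$ is fixed, passing from $p$ to $p_M$ changes the law of the sample patterns by a vanishing amount. It also changes the error probability of each vote by a vanishing amount, uniformly in $w$.

For large $M$, with probability at least $0.8$, all solutions therefore differ from $z$ with probability at least $1/128$. The excess risk is $\gamma$ times this probability.

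**Part (b).** Take $\mathbf P$ uniform and $w=\mathbf P$. Under $p$, both $\lambda_2$ and $\mathbb E(f_w-\gamma z)^2$ are at most $1/n$. Under $p_M$, they are at most $2/n\le d/m$ with probability tending to $1$. Here $\eta=\gamma z$, so the problem is then $(d,1)$-regular. Proposition 1, applied conditionally on the prototypes, gives the result. ∎
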